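\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\begin{document}
\title{A Short Proof of Coverage for Private Relative Risk and Odds Ratio Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Coverage for Private Ratio Intervals}
\institute{}
\maketitle

\begin{abstract}
Relative risks and odds ratios often have to be computed from counts that carry privacy noise. Shoham and Ligett gave three confidence intervals for this task. Under Gaussian noise, these attain their nominal asymptotic coverage whenever the standard deviation of the noise is of smaller order than the group size. However, the existing proofs treat the intervals one at a time and require several separate asymptotic estimates. We give one short proof for all three, over the full range of noise levels. We write the Wald statistic exactly as a fixed continuous function that depends on the four sampling and noise scales only through their ratios. Coverage then follows from the binomial central limit theorem, compactness of the sphere, and one application of the continuous mapping theorem. No condition on the relative sizes of the groups is needed. The same formula shows that the intervals can undercover when large Laplace noise replaces Gaussian noise.
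\end{abstract}

\section{Introduction}

An analyst who is handed a $2\times2$ table protected by differential privacy (DP) faces four sources of error: each of the two event counts fluctuates because of sampling, and each has been perturbed by the curator. Shoham and Ligett~\cite{SL26} gave confidence intervals (CIs) for the \emph{relative risk} (RR) and the \emph{odds ratio} (OR) that account for all four. Their main result is that, under Gaussian noise, these CIs are asymptotically valid even when the noise is far larger than the sampling error.

The difficulty in proving this is that the four errors may shrink at unrelated rates, so no single normalization such as $\sqrt n$ fits all cases. Does a proof have to keep track of these rates?

This paper shows that it does not. A Wald statistic is an error divided by a standard error, and a factor common to the four scales cancels from this quotient. What remains is a unit vector, which we may assume converges. We can then pass to the limit in the whole quotient at once. This proves the three coverage theorems of~\cite{SL26} together (Theorems~\ref{thm:rr}--\ref{thm:direct}). The complete argument consists of Lemma~\ref{lem:clip} and Appendix~\ref{app:main}. As a by-product, we compute the limiting coverage in an example with large Laplace noise (Corollary~\ref{cor:lap}).

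\textbf{Related work.} \ The closest work is~\cite{SL26}, to which the intervals and the coverage theorems are due. Its proof for the log-RR has four parts: tail bounds for clipping, a characteristic-function proof that each noisy count is asymptotically normal, a comparison of a second-order Taylor remainder with the asymptotic standard deviation, and ratio-consistency of the variance estimate. The last two parts are then redone for the log-OR. We handle clipping with Chebyshev's inequality and replace the other three parts by a single identity.

For the direct RR interval, \cite{SL26} refers to~\cite{SL25}. In the version we consulted, that paper assumes a noise variance at most of the order of the group sizes. Following Lin et al.~\cite{Lin}, it relies on a normal approximation to a ratio of Gaussians~\cite{DR}, which we do not need. Asiaee and Pal~\cite{AP} study Wald intervals in exponential families with one sample size and one Gaussian noise scale, also through a Taylor expansion with a quadratic remainder. Wang, Lee and Kifer~\cite{WLK} analyze private tests while holding the ratio of noise to sampling error fixed, and obtain limits built from sums of Gaussian and Laplace variables. Our argument can be read as a reduction to such fixed ratios, with zero and infinity allowed.

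Our tools are classical. Writing an increment as a continuous slope times a displacement is Carath\'eodory's description of the derivative~\cite{Kuhn}, and its integral form is Hadamard's lemma. It is a familiar way to prove the delta method, for which see~\cite[Ch.~3]{vdV} and the uniform versions in~\cite{Kasy}. Establishing coverage along subsequences is also standard; see Andrews, Cheng and Guggenberger~\cite{ACG}. Our contribution is to apply these devices to the whole private Wald statistic, so that its numerator and denominator need no separate analysis.

\section{Preliminaries}

Group sizes and noise scales depend on an index $n\to\infty$, which we usually suppress. The arrows $\pto$ and $\dto$ stand for limits in probability and in distribution. The index $i$ ranges over the two groups, $x$ and $y$.

\subsection{The Relative Risk and Odds Ratio}

The event counts $X\sim\mathrm{Bin}(n_x,p_x)$ and $Y\sim\mathrm{Bin}(n_y,p_y)$ are independent, with public group sizes $n_x,n_y\ge2$ and unknown $p=(p_x,p_y)\in(0,1)^2$. The parameters of interest are
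\[
RR\coloneqq\frac{p_x}{p_y},
\qquad
OR\coloneqq\frac{p_x(1-p_y)}{p_y(1-p_x)}.
\]
Fix $\alpha\in(0,1)$, and let $z$ be the standard normal quantile of order $1-\alpha/2$.

\begin{definition}[Validity]
A random interval is \emph{valid} for a parameter if the probability that it contains the parameter, over both the sample and the noise, tends to $1-\alpha$.
\end{definition}

\subsection{Limit theorems}

We use two textbook facts.
\begin{description}
\item[Binomial central limit theorem.] If $B_n\sim\mathrm{Bin}(m_n,\pi_n)$ with $m_n\to\infty$ and $\pi_n\to\pi\in(0,1)$, then $(B_n-m_n\pi_n)/\sqrt{m_n}\dto\mathcal N(0,\pi(1-\pi))$ \cite[Prop.~2.27]{vdV}. Outside Remark~\ref{rem:uniform}, $\pi_n$ is constant, and this is the de Moivre--Laplace theorem.

\item[Continuous mapping theorem.] Let $C_n\pto c$, a constant vector, and $V_n\dto V$. Let $H$ be continuous on an open set in which $(C_n,V_n)$ and $(c,V)$ take their values. If $T_n=H(C_n,V_n)$ with probability tending to one, then $T_n\dto H(c,V)$ \cite[Thms.~2.3 and~2.7]{vdV}.
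\end{description}

\section{Theoretical results}

We first describe the noisy release and dispose of clipping. We then state the three coverage theorems, and finally examine the role of the noise distribution.

\subsection{Setting}\label{subsec:setting}

The curator releases $X+\sigma_xG_x$ and $Y+\sigma_yG_y$, where $\sigma_x,\sigma_y\ge0$ are known, $G_x,G_y$ are standard normal, and $X,Y,G_x,G_y$ are independent. The calibration of $\sigma_i$ to a privacy budget~\cite{DworkRoth} plays no role here. We fix $p$ and assume
\[
n_i\to\infty
\qquad\text{and}\qquad
\sigma_i/n_i\to0
\qquad (i=x,y).
\]
These are the assumptions of~\cite{SL26}, except that we drop its requirement that $n_x/(n_x+n_y)$ converge to a point of $(0,1)$. Remark~\ref{rem:uniform} also lets $p$ vary with $n$ in a square $[\eta,1-\eta]^2$.

Let $\widetilde X$ and $\widetilde Y$ be the released counts, clipped to $[1,n_x-1]$ and $[1,n_y-1]$ respectively. Put $\widetilde p=(\widetilde X/n_x,\widetilde Y/n_y)\in(0,1)^2$. Substituting $\widetilde p$ for $p$ in $RR$ and $OR$ gives the estimators $\widetilde{RR}$ and $\widetilde{OR}$. The Chebyshev argument that gives consistency in~\cite{SL26} also takes care of clipping.

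\begin{lemma}[Clipping and consistency]\label{lem:clip}
With probability tending to one, neither count is changed by clipping. Moreover, $\widetilde p\pto p$.
\end{lemma}

\begin{proof}
The variable $(X+\sigma_xG_x)/n_x$ has mean $p_x$ and variance at most $1/n_x+\sigma_x^2/n_x^2\to0$. By Chebyshev's inequality, it converges in probability to $p_x\in(0,1)$. With probability tending to one it therefore lies in $[1/n_x,1-1/n_x]$, where it equals $\widetilde p_x$. The same holds for the second group. \qed
\end{proof}

\subsection{Confidence Intervals}

The next three statements are Theorems~2--4 of~\cite{SL26}, under the assumptions of Subsection~\ref{subsec:setting}.

\begin{theorem}\label{thm:rr}
Let
\[
\se_{RR}^2
=\frac1{\widetilde X}-\frac1{n_x}+\frac1{\widetilde Y}-\frac1{n_y}
+\frac{\sigma_x^2}{\widetilde X^2}+\frac{\sigma_y^2}{\widetilde Y^2}.
\]
The interval $[\log\widetilde{RR}\pm z\,\se_{RR}]$ is valid for $\log RR$. Equivalently, its image under $\exp$ is valid for $RR$.
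\end{theorem}

\begin{theorem}\label{thm:or}
Let $h_x=1/\widetilde X+1/(n_x-\widetilde X)$, $h_y=1/\widetilde Y+1/(n_y-\widetilde Y)$, and
\[
\se_{OR}^2=h_x+h_y+\sigma_x^2h_x^2+\sigma_y^2h_y^2.
\]
The interval $[\log\widetilde{OR}\pm z\,\se_{OR}]$ is valid for $\log OR$. Equivalently, its image under $\exp$ is valid for $OR$.
\end{theorem}

The third interval is built on the original scale.

\begin{theorem}[Direct interval]\label{thm:direct}
With $\se_{RR}$ as in Theorem~\ref{thm:rr}, the interval $[\widetilde{RR}\pm z\,\widetilde{RR}\,\se_{RR}]$ is valid for $RR$.
\end{theorem}

Appendix~\ref{app:main} proves the three theorems together, in three steps. First, each interval has the form $[f(\widetilde p)\pm z\,\se]$, with one formula for $\se$ in terms of $f$. Second, when no clipping occurs, $(f(\widetilde p)-f(p))/\se$ is a fixed continuous function of $\widetilde p$, the four normalized errors, and the direction of the vector
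\[
\big(n_x^{-1/2},\ n_y^{-1/2},\ \sigma_x/n_x,\ \sigma_y/n_y\big).
\]
Third, whenever this direction converges, the limit of the statistic is a centered normal variable divided by its own standard deviation.

\subsection{Where is Gaussian noise needed?}

The normality of $G_x,G_y$ is used only to identify the final limit. For Laplace noise, \cite{SL26} keeps the same intervals with matched variances. It notes that they are valid if the noise is negligible relative to the sampling error, and offers them as an approximation otherwise. Our proof recovers the first statement and shows that some restriction on the noise is necessary.

\begin{corollary}[Laplace noise]\label{cor:lap}
In Subsection~\ref{subsec:setting}, let $G_x,G_y$ instead be centered Laplace variables of variance one.
\begin{enumerate}
\item[(a)] If $\sigma_i^2/n_i\to0$ for both groups, all three intervals are valid.
\item[(b)] If $n_x=n_y$, $p_x=p_y$, $\sigma_x=\sigma_y$ and $\sigma_x^2/n_x\to\infty$, the coverage of each interval tends to $1-(1+z)e^{-2z}$. For $\alpha=0.05$ this is about $0.941$.
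\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:lap}. A fixed privacy budget falls under case~(a).

\section{Conclusion}

The validity of the private RR and OR intervals comes from the scale invariance of the Wald statistic, together with the fact that sums of independent normal variables are normal. The proof needs no knowledge of which source of error dominates. It applies to any function of $(p_x,p_y)$ with continuous, nowhere vanishing partial derivatives, such as the risk difference. The guarantees are asymptotic; for the finite-sample behavior of the intervals, see the experiments in~\cite{SL26}.

\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Proof of Theorems \ref{thm:rr}--\ref{thm:direct}}\label{app:main}

\begin{proof}
\emph{Step 1: a common form.}
The three intervals are $[f(\widetilde p)\pm z\,\se]$, where $f(u,v)$ is, respectively, $\log\frac uv$, $\log\frac{u(1-v)}{v(1-u)}$ and $\frac uv$. The gradients $(\partial_xf,\partial_yf)$ are
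\[
\Big(\frac1u,-\frac1v\Big),\qquad
\Big(\frac1{u(1-u)},-\frac1{v(1-v)}\Big),\qquad
\frac uv\Big(\frac1u,-\frac1v\Big).
\]
Their entries are continuous and nowhere zero on $(0,1)^2$. We have $\frac1{\widetilde X}-\frac1{n_x}=\frac{1-\widetilde p_x}{n_x\widetilde p_x}$ and $h_x=\frac1{n_x\widetilde p_x(1-\widetilde p_x)}$, and likewise for $y$. Hence, in all three cases,
\[
\se^2=\sum_i\partial_if(\widetilde p)^2\big(r_i^2\,\widetilde p_i(1-\widetilde p_i)+s_i^2\big),
\qquad
r_i\coloneqq\frac1{\sqrt{n_i}},\quad s_i\coloneqq\frac{\sigma_i}{n_i}.
\]
The interval contains $f(p)$ exactly when $|T|\le z$, where $T\coloneqq(f(\widetilde p)-f(p))/\se$.

\medskip\noindent
\emph{Step 2: an exact formula.}
For $q\in(0,1)^2$, the fundamental theorem of calculus gives
\[
f(q)-f(p)=\sum_iD_i(q)(q_i-p_i),
\qquad
D_i(q)\coloneqq\int_0^1\partial_if\big(p+t(q-p)\big)\,dt.
\]
Each $D_i$ is continuous, and $D_i(p)=\partial_if(p)$. Put $U_x=(X-n_xp_x)/\sqrt{n_x}$ and $U_y=(Y-n_yp_y)/\sqrt{n_y}$. When no clipping occurs, $\widetilde p_i-p_i=r_iU_i+s_iG_i$. So by Lemma~\ref{lem:clip}, with probability tending to one,
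\begin{equation}\label{eq:exact}
T=\frac{\sum_iD_i(\widetilde p)\,(r_iU_i+s_iG_i)}
{\sqrt{\sum_i\partial_if(\widetilde p)^2\big(r_i^2\,\widetilde p_i(1-\widetilde p_i)+s_i^2\big)}}.
\end{equation}
Call the right side $H(w,\widetilde p,V)$, where $w=(r_x,r_y,s_x,s_y)$ and $V=(U_x,U_y,G_x,G_y)$. The function $H$ does not depend on $n$. It is continuous on $(\R^4\setminus\{0\})\times(0,1)^2\times\R^4$, since its denominator is positive there. Its value is unchanged when $w$ is replaced by $w/\|w\|$.

\medskip\noindent
\emph{Step 3: the limit.}
By the binomial central limit theorem and independence, $V\dto(Z_x,Z_y,G_x,G_y)$, where the coordinates are independent and $Z_i\sim\mathcal N(0,p_i(1-p_i))$. By Lemma~\ref{lem:clip}, $\widetilde p\pto p$. By compactness, every subsequence has a further subsequence along which the deterministic vector $w/\|w\|$ tends to a unit vector $(\bar r_x,\bar r_y,\bar s_x,\bar s_y)$. Along it, the continuous mapping theorem applied to $H(w/\|w\|,\widetilde p,V)$ gives
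\begin{equation}\label{eq:limit}
T\dto\frac{\sum_i\partial_if(p)\,(\bar r_iZ_i+\bar s_iG_i)}
{\sqrt{\sum_i\partial_if(p)^2\big(\bar r_i^2\,p_i(1-p_i)+\bar s_i^2\big)}}.
\end{equation}
The numerator is a centered normal variable and the denominator is its standard deviation, so the limit is $\mathcal N(0,1)$. Thus every subsequence of the numbers $\prob(|T|\le z)$ has a further subsequence tending to $1-\alpha$. Hence $\prob(|T|\le z)\to1-\alpha$. \qed
\end{proof}

\begin{remark}\label{rem:uniform}
The theorems also hold if $p$ varies with $n$ in $[\eta,1-\eta]^2$, for a fixed $\eta>0$. Choose the further subsequence so that $p$ also converges, say to $\bar p$. Along it, Lemma~\ref{lem:clip} (with the same proof) and the central limit theorem hold with $\bar p$ in their limits. The right side of~\eqref{eq:exact} is jointly continuous in $p$ and its other arguments, so~\eqref{eq:limit} holds with $\bar p$ in place of $p$, and the limit is again $\mathcal N(0,1)$.
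\end{remark}

\section{Proof of Corollary \ref{cor:lap}}\label{app:lap}

\begin{proof}
Lemma~\ref{lem:clip} and the derivation of~\eqref{eq:limit} hold for any fixed law of $G_i$ with mean zero and variance one.

In case~(a), $s_i/\|w\|\le s_i/r_i=\sigma_i/\sqrt{n_i}\to0$. So $\bar s_x=\bar s_y=0$, and every limit in~\eqref{eq:limit} is still $\mathcal N(0,1)$.

In case~(b), $w/\|w\|\to(0,0,1,1)/\sqrt2$, and $\partial_xf(p)=-\partial_yf(p)>0$ for all three choices of $f$. Hence $T\dto(G_x-G_y)/\sqrt2=(L_x-L_y)/2$, where $L_i=\sqrt2\,G_i$ has density $e^{-|t|}/2$. By convolution, $L_x-L_y$ has density $(1+|t|)e^{-|t|}/4$. Therefore
\[
\prob(|T|>z)\to\frac12\int_{2z}^\infty(1+t)e^{-t}\,dt=(1+z)e^{-2z},
\]
as claimed. \qed
\end{proof}

\end{document}
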